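# Order versus Spectral-Norm Conditioning of SDC Complementarity Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider complementarity functions for the semidefinite cone (SDC) of order $n$ whose values are symmetric matrices of order $N\ge n$ and which, like the Fischer-Burmeister function, are differentiable at strictly complementary pairs. We show that the least possible product of the Lipschitz constant and the error bound constant, both in the spectral norm, is
$$1+\sqrt{\frac{\ln n}{\ln\big(1+N/(n\ln n)\big)}}$$
up to absolute factors. The lower bound assumes no symmetry of the function. The upper bound is realized by a function that is strongly semismooth everywhere. In particular, conditioning independent of $n$ is possible in this class exactly when $N$ grows at least like $n^{1+\epsilon}$ for some $\epsilon>0$.

## 1. Introduction

Write $\mathcal M_{p,q}$ for the real $p\times q$ matrices and $\mathcal S^n$ for the real symmetric matrices of order $n\ge2$. We use $A\bullet B$ and $\|A\|_F$ for the Frobenius inner product and norm, and $A\circ B$ for the entrywise product. The symbol $\|\cdot\|$ denotes the spectral norm of a matrix or the Euclidean norm of a vector, and $\|(X,Y)\|:=\max\{\|X\|,\|Y\|\}$. For $X\in\mathcal S^n$, put $|X|:=\sqrt{X^2}$ and $X_+:=(X+|X|)/2$. The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$.

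Let
$$\mathcal C:=\{(X,Y)\in\mathcal S^n\times\mathcal S^n: X\succeq0,\ Y\succeq0,\ XY=0\},$$
and let $d(X,Y)$ be the distance from $(X,Y)$ to $\mathcal C$ in the norm above. A pair in $\mathcal C$ is strictly complementary if $X+Y\succ0$. The best known functions with zero set $\mathcal C$ are
$$\Phi_{\min}(X,Y):=X-(X-Y)_+,\qquad \Phi_{\rm FB}(X,Y):=X+Y-\sqrt{X^2+Y^2};$$
see [16]. Sun and Sun [15] expressed $G(A):=\sqrt{AA^T}$ as a block of $|\Xi(A)|$, where
$$\Xi(A):=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}.$$
They deduced that $\Phi_{\rm FB}$ is globally Lipschitz and strongly semismooth. It is also differentiable at strictly complementary pairs.

In the Frobenius norm, the Lipschitz constant in [15] does not depend on $n$. Neither does the constant with which $\Phi_{\rm FB}$ bounds the distance to $\mathcal C$, by the comparison with $\Phi_{\min}$ due to Bi, Pan and Chen [3]. For recent work on approximate projection onto $\mathcal C$, see [6]. The spectral norm behaves differently: the Lipschitz constant of $|X|$ grows like $\ln n$ [5, 9], as does the norm of triangular truncation [11].

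The passage to a larger symmetric matrix in [15] suggests a question. How much of this loss can be removed if the complementarity function may take larger matrices as values, and may be given by any formula?

**Definition 1.1.** A function $\Phi:\mathcal S^n\times\mathcal S^n\to\mathcal S^N$ is *admissible of order $N$* if its zero set is $\mathcal C$ and it is Fréchet differentiable at every strictly complementary pair. Let $L(\Phi)$ and $\kappa(\Phi)$ be the least constants, possibly infinite, such that
$$\|\Phi(z)-\Phi(z')\|\le L(\Phi)\|z-z'\|,\qquad d(z)\le\kappa(\Phi)\|\Phi(z)\|$$
for all pairs $z,z'$. Put $\operatorname{cond}(\Phi):=L(\Phi)\kappa(\Phi)$.

Always $\operatorname{cond}(\Phi)\ge1$. Without the differentiability requirement, the function $d(X,Y)I$ would make the question trivial.

We prove that, for all $N\ge n\ge2$, the infimum of $\operatorname{cond}(\Phi)$ over admissible functions of order $N$ lies within absolute factors of
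$$\omega(n,N):=1+\sqrt{\frac{\ln n}{\ln\big(1+N/(n\ln n)\big)}}.\tag{1}$$
As $n\to\infty$, this gives the following orders of growth.

| $N$ | $n$ | $n\ln n$ | $n\ln^2n$ | $n^{1+\epsilon}$, fixed $\epsilon\in(0,1]$ |
|---|---|---|---|---|
| optimal conditioning | $\ln n$ | $\sqrt{\ln n}$ | $\sqrt{\ln n/\ln\ln n}$ | $\epsilon^{-1/2}$ |

The estimates in [5, 9, 11] concern particular maps and do not address this trade-off.

Section 2 proves the lower bound, using the noncommutative Grothendieck inequality [8, 12], an inequality of Shields [13], and a matrix version of a correction argument from harmonic analysis [4, 10]. Section 3 constructs strongly semismooth functions that match it, using Arveson's distance formula [1] and the results of [14, 15]. We make no claim about the cost of evaluating these functions, and the constants in their semismoothness estimates may depend on $n$, $N$ and the point.

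## 2. A Lower Bound for $\operatorname{cond}(\Phi)$

Let $r,k$ be positive integers with $s:=rk\le n/2$. Split $\{1,\dots,s\}$ into consecutive groups $\mathcal G_1,\dots,\mathcal G_r$ of size $k$. We first extract a triangular array of matrices from the derivatives of $\Phi$.

**Proposition 2.1.** *Let $\Phi$ be admissible of order $N$, with $L(\Phi)=1$ and $\kappa:=\kappa(\Phi)<\infty$. There are $S_{ib}\in\mathcal S^N$, $1\le i\le r$, $1\le b\le s$, such that*

*(a) $\|\sum_{i,b}B_{ib}S_{ib}\|\le\|B\|$ for all $B\in\mathcal M_{r,s}$;*

*(b) $S_{ib}=0$ if $b\in\mathcal G_j$ and $j<i$;*

*(c) $\|y\|\le\kappa\|\sum_by_bS_{ib}\|$ if $y\in\mathbb R^s$ is supported in $\mathcal G_i\cup\dots\cup\mathcal G_r$;*

*(d) $\sum_b\|S_{ib}\|_F^2\le Nr$ for every $i$.*

*Proof.* For $\rho>1$, put $\lambda_a:=\rho^{2i-1}$ for $a\in\mathcal G_i$ and $\mu_b:=\rho^{2j}$ for $b\in\mathcal G_j$. The pair $z_0=(X_0,Y_0)$ given by
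$$X_0:=\operatorname{diag}(\lambda,0,0),\qquad Y_0:=\operatorname{diag}(0,\mu,I_{n-2s})$$
is strictly complementary. Pad $\Xi(A)$ with zeros to order $n$, and define
$$\Gamma_\rho(A):=\Phi'(z_0)(\Xi(A),0),\qquad A\in\mathcal M_{s,s}.$$
Then $\|\Gamma_\rho(A)\|\le\|A\|$.

Rotating $X_0$ and $Y_0$ simultaneously in the coordinate plane $(a,s+b)$ gives a curve in $\mathcal C$. Its velocity at $z_0$ is $(\lambda_a\Xi(e_ae_b^T),-\mu_b\Xi(e_ae_b^T))$, and $\Phi'(z_0)$ annihilates this pair. Hence
$$\|\Gamma_\rho(e_ae_b^T)\|\le\mu_b/\lambda_a\le1/\rho\qquad(a\in\mathcal G_i,\ b\in\mathcal G_j,\ j<i).\tag{2}$$

Next let $A=e_ay^T$, with $a\in\mathcal G_i$ and $y$ as in (c). Write a point of $\mathcal C$ nearest to $z_0+h(\Xi(A),0)$ as $z_0+h(\Xi(A)-H_h,-K_h)$. By the error bound, $(H_h,K_h)$ has a cluster point $(H,K)$ as $h\downarrow0$, with $\|(H,K)\|\le\kappa\|\Gamma_\rho(A)\|$. Complementarity gives $(\Xi(A)-H)Y_0=X_0K$, so
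$$y_b=H_{a,s+b}+(\lambda_a/\mu_b)K_{a,s+b}.$$
Since $\lambda_a/\mu_b\le1/\rho$ on the support of $y$,
$$\|y\|\le(1+1/\rho)\,\kappa\,\|\Gamma_\rho(e_ay^T)\|.\tag{3}$$

Let $\Gamma$ be a cluster point of $\Gamma_\rho$ as $\rho\to\infty$. For a Haar distributed orthogonal matrix $O$,
$$\frac1s\sum_{a,b}\|\Gamma(e_ae_b^T)\|_F^2=\mathbb E\|\Gamma(O)\|_F^2\le N.$$
Thus each $\mathcal G_i$ contains an index $a_i$ for which $S_{ib}:=\Gamma(e_{a_i}e_b^T)$ satisfies (d). Property (a) holds because $\Gamma$ is a contraction. Properties (b) and (c) follow from (2) and (3). □

The next lemma bounds a Gaussian matrix by its variance without the usual logarithmic factor, which we cannot afford. Much more general estimates of this kind are in [2]. The case needed here is elementary.

**Lemma 2.2.** *Let $T_b\in\mathcal S^N$ satisfy $\|\sum y_bT_b\|\le k^{-1/2}\|y\|$ for all $y$. Suppose that $V:=\sum T_b^2$ satisfies $\|V\|\le1$ and $\operatorname{tr}V\le\tau$, where $\tau\ge1$. If $Z=\sum g_bT_b$ with independent standard Gaussian $g_b$, then*
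$$\mathbb E\|Z\|\le2\|V\|^{1/2}+4\tau^{1/2}k^{-1/12}.$$

*Proof.* Put $\delta:=k^{-1/3}$, and let $P$ be the spectral projector of $V$ for the eigenvalues above $\delta$. Its rank is at most $\tau/\delta$. With $Z':=(I-P)Z(I-P)$, we have $\|Z\|\le2\|ZP\|+\|Z'\|$.

For a unit vector $u$, the map $B_uy:=\sum y_bT_bu$ satisfies $\|B_u\|\le k^{-1/2}$ and $\|B_u\|_F\le1$. So for unit $u,v$, the variance of $u^TZ^2v=g^TB_u^TB_vg$ is at most $2/k$. Therefore
$$\mathbb E\|ZP\|^2\le\|V\|+\mathbb E\|P(Z^2-V)P\|_F\le\|V\|+(\tau/\delta)\sqrt{2/k}.$$

Also $V':=\mathbb EZ'^2\preceq(I-P)V(I-P)$. Wick's formula and the inequality $\operatorname{tr}(ABAB)\le\operatorname{tr}(A^2B^2)$ for symmetric $A,B$ give
$$\mathbb E\|Z'\|^4\le\mathbb E\operatorname{tr}Z'^4\le3\operatorname{tr}V'^2\le3\delta\tau.$$
The claim follows because $2\cdot2^{1/4}+3^{1/4}<4$. □

For $1\le i,j\le r$, put
$$w_{ij}:=\frac1{j-i+1/2}.$$
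Hilbert's inequality states that the matrix $(w_{ij})$ has norm at most $\pi$. The following lemma is a form of Shields' inequality [13].

**Lemma 2.3.** *If vectors $\xi_i,\eta_j$ satisfy $\xi_i^T\eta_j=0$ for $j<i$, then*
$$\sum_{i\le j}w_{ij}|\xi_i^T\eta_j|\le\pi\Big(\sum\|\xi_i\|^2\Big)^{1/2}\Big(\sum\|\eta_j\|^2\Big)^{1/2}.$$

*Proof.* Choose an orthonormal basis adapted to the increasing subspaces $\operatorname{span}\{\eta_1,\dots,\eta_j\}$. For $j<i$, the vectors $\xi_i$ and $\eta_j$ then have disjoint supports. Let $\bar\xi_i,\bar\eta_j$ be their coordinatewise absolute values. The left side is at most $\sum_{i,j}w_{ij}\bar\xi_i^T\bar\eta_j$, where the sum is over all $i,j$. Apply Hilbert's inequality in each coordinate, and then the Cauchy–Schwarz inequality. □

The logarithm in the denominator of (1) comes from the next lemma. Its proof combines a matrix form of Boole's identity with the duality argument of Davie and Øksendal [4]. For scalar correction theorems with logarithmic cost, see Kislyakov [10].

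**Lemma 2.4.** *Let $0\preceq Q_j\preceq I$ for $1\le j\le r$, and let $t\ge0$ be an integer. There are $Q_j',Q_j''\succeq0$ with $Q_j=Q_j'+Q_j''$ such that*
$$\sum_jw_{ij}Q_j'\preceq6tI\quad\text{for all }i,\qquad\sum_j\operatorname{tr}Q_j''\le4^{-t}\sum_j\operatorname{tr}Q_j.$$

*Proof.* The case $t=0$ is trivial. It suffices to treat $t=1$, since that case can be applied repeatedly to the remainders.

Maximize $\sum\operatorname{tr}Q_j'$ over $0\preceq Q_j'\preceq Q_j$, subject to $\sum_jw_{ij}Q_j'\preceq6I$ for all $i$. These last constraints hold strictly at $Q'=0$. By Lagrange duality, there are $T_i\succeq0$ for which the optimal value equals
$$\max_{0\preceq Q_j'\preceq Q_j}\ \sum_j(I-Y_j)\bullet Q_j'+6\sum_i\operatorname{tr}T_i,\qquad Y_j:=\sum_iw_{ij}T_i.\tag{4}$$
We show that (4) is at least $\frac34\sum\operatorname{tr}Q_j$.

Let $U$ be the block column with blocks $T_i^{1/2}$, and let $\Lambda:=\operatorname{diag}(I,2I,\dots,rI)$. For noninteger $x$, put
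$$F(x):=\sum_i\frac{T_i}{x-i}=U^T(xI-\Lambda)^{-1}U.$$
Let $n_+$ count positive eigenvalues. Taking both Schur complements in $\begin{bmatrix}\Lambda-xI&U\\U^T&-I/4\end{bmatrix}$ gives
$$n_+(F(x)-I/4)=n_+(\Lambda+4UU^T-xI)-n_+(\Lambda-xI).$$
The integral of the right side over $x\in\mathbb R$ is $\operatorname{tr}(4UU^T)=4\sum\operatorname{tr}T_i$. Moreover, $F(x)\succeq F(j+\frac12)=Y_j$ for $j<x\le j+\frac12$. If $E_j$ is the spectral projector of $Y_j$ for the eigenvalues above $1/4$, it follows that
$$\sum_j\operatorname{rank}E_j\le8\sum_i\operatorname{tr}T_i.\tag{5}$$

Let $P_j$ be the orthogonal projector onto $\ker(E_jQ_j^{1/2})$, and take $Q_j':=Q_j^{1/2}P_jQ_j^{1/2}$ in (4). Since $E_jQ_j'=0$ and $Q_j\preceq I$,
$$(I-Y_j)\bullet Q_j'\ge\tfrac34\operatorname{tr}Q_j'\ge\tfrac34(\operatorname{tr}Q_j-\operatorname{rank}E_j).$$
Summing over $j$ and using (5) finishes the proof. □

We also use the following theorem of Pisier and Haagerup [8, 12]. If a linear map $\Theta:\mathcal M_{r,s}\to\mathbb R^N$ satisfies $\|\Theta(B)\|\le a\|B\|$, then there are $P,P'\succeq0$, each of trace at most $2a^2$, such that
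$$\|\Theta(B)\|^2\le P\bullet BB^T+P'\bullet B^TB.\tag{6}$$
The theorem is usually stated for complex C\*-algebras, with traces $a^2$. The form (6) follows by padding and complexification.

We can now prove the lower bound.

**Theorem 2.5.** *For $N\ge n\ge2$, every admissible function $\Phi$ of order $N$ satisfies $\operatorname{cond}(\Phi)\gtrsim\omega(n,N)$.*

*Proof.* We may assume that $\operatorname{cond}(\Phi)$ is finite and scale $\Phi$ so that $L(\Phi)=1$. Then $\kappa:=\kappa(\Phi)=\operatorname{cond}(\Phi)\ge1$. We always have $\omega\lesssim\ln n$, and $\omega$ is bounded if $n$ is bounded or $N>n^{51/50}$. So we may assume that $n$ exceeds a large absolute constant, that $N\le n^{51/50}$, and that $\kappa\le\ln n$. Put
$$m:=N/n,\qquad r:=\lfloor n^{1/50}\rfloor,\qquad k:=\lfloor n/(2r)\rfloor.$$
Take $S_{ib}$ from Proposition 2.1, and define $V_{ij}:=k^{-1}\sum_{b\in\mathcal G_j}S_{ib}^2$.

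First, we find vectors $u_i$ for which many of the numbers $u_i^TV_{ij}u_i$ are large. Fix $i$ and a probability vector $(p_j)$ supported on $j\ge i$. By (a) and (d), Lemma 2.2 applies to the matrices $T_b:=\sqrt{p_j/k}\,S_{ib}$, $b\in\mathcal G_j$, with $\tau=Nr/k$. Indeed, the Gaussian vector $y$ with coordinates $\sqrt{p_j/k}\,g_b$ satisfies $\|Z\|\le\|y\|$ and $\mathbb E\|y\|^2=1$, so $\|V\|\le1$.

The Cauchy–Schwarz inequality gives $\mathbb E\|y\|\ge\sum_j\sum_{b\in\mathcal G_j}(p_j/k)\mathbb E|g_b|=\sqrt{2/\pi}$. Hence, by (c),
$$\frac{\sqrt{2/\pi}}{\kappa}\le\mathbb E\|Z\|\le2\Big\|\sum_jp_jV_{ij}\Big\|^{1/2}+O(n^{-1/20}).$$
Thus $\|\sum p_jV_{ij}\|\ge1/(16\kappa^2)$ for every such $(p_j)$. By the minimax theorem, there is $W_i\succeq0$ of trace one with
$$W_i\bullet V_{ij}\ge1/(16\kappa^2)\qquad\text{for all }j\ge i.$$

Let $u_i$ be centered Gaussian vectors with covariances $W_i$. Define
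$$\beta_{ij}:=u_i^TV_{ij}u_i,\qquad\mathcal E:=\{(i,j):i\le j,\ \beta_{ij}\ge1/(32\kappa^2)\}.$$
Since $\mathbb E\beta_{ij}^2\le3(\mathbb E\beta_{ij})^2$, the Paley–Zygmund inequality puts each pair $i\le j$ in $\mathcal E$ with probability at least $1/12$. So, with probability at least $1/24$, the set $\mathcal E$ carries at least $1/24$ of the weight $\sum_{i\le j}w_{ij}\gtrsim r\ln r$. By Markov's inequality, $\sum\|u_i\|^2>25r$ has probability at most $1/25$. We can therefore fix the $u_i$ so that
$$\sum_{(i,j)\in\mathcal E}w_{ij}\gtrsim r\ln n,\qquad\sum_i\|u_i\|^2\le25r.\tag{7}$$
By (b), $\beta_{ij}=0$ for $j<i$.

Second, we factor the array $(\beta_{ij})$. Define $\Theta(B):=\sum_{i,b}B_{ib}S_{ib}u_i$. With independent random signs $\epsilon_i$,
$$\Theta(B)=\mathbb E\Big[\Big(\sum_{i,b}\epsilon_iB_{ib}S_{ib}\Big)\Big(\sum_l\epsilon_lu_l\Big)\Big].$$
By (a) and (7), $\|\Theta(B)\|\le5\sqrt r\,\|B\|$. Take $P,P'$ as in (6), with traces at most $50r$. Put $R:=P+I$ and $\widetilde\Theta(B):=\Theta(R^{-1/2}B)$. Then
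$$\|\widetilde\Theta(B)\|^2\le\|B\|_F^2+P'\bullet B^TB.\tag{8}$$

Consider the subspace of matrices whose rows lie in the spectral subspace of $P'$ for the eigenvalues at most $1$. There $\|\widetilde\Theta(B)\|^2\le2\|B\|_F^2$. Since $\widetilde\Theta$ has rank at most $N$, its squared Hilbert–Schmidt norm on this subspace is at most $2N$. The orthogonal complement has an orthonormal basis of matrices $e_iv^T$ with $P'v=\gamma v$ and $\gamma>1$. By (8), it contributes at most $r\sum_{\gamma>1}(1+\gamma)\le100r^2$.

Define $\xi_i:=\sqrt2R^{1/2}e_i$, and define $Q_j\in\mathcal S^r$ by
$$x^TQ_jx:=\frac1{2k}\sum_{b\in\mathcal G_j}\|\widetilde\Theta(xe_b^T)\|^2.$$
Since $k\ge50r$, inequality (8) gives $0\preceq Q_j\preceq I$. Moreover,
$$\beta_{ij}=\xi_i^TQ_j\xi_i,\qquad\sum_i\|\xi_i\|^2\le102r,\qquad\sum_j\operatorname{tr}Q_j\le\frac{N+50r^2}{k}\lesssim mr.\tag{9}$$

Finally, split $Q_j$ by Lemma 2.4, and let $\beta_{ij}=\beta_{ij}'+\beta_{ij}''$ be the corresponding splitting. Both terms are nonnegative, so both vanish for $j<i$. Hence
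$$\sum_{i\le j}w_{ij}\beta_{ij}'=\sum_i\xi_i^T\Big(\sum_jw_{ij}Q_j'\Big)\xi_i\lesssim tr.$$
Let $\eta_j$ be centered Gaussian vectors with covariances $Q_j''$. Almost surely $\xi_i^T\eta_j=0$ for $j<i$. Taking expectations in Lemma 2.3 and using (9), we get
$$\sum_{i\le j}w_{ij}\sqrt{\beta_{ij}''}\lesssim2^{-t}r\sqrt m.$$
On $\mathcal E$ we have $1\le64\kappa^2\beta_{ij}'+8\kappa\sqrt{\beta_{ij}''}$. With (7), this yields
$$\ln n\lesssim t\kappa^2+2^{-t}\kappa\sqrt m\qquad\text{for every integer }t\ge0.\tag{10}$$

Put $x:=m/\ln n$. If $x\le1$, the choice $t=0$ gives $\kappa^2\gtrsim(\ln n)/x$. If $x>1$, the choice $t=\lceil\log_4x\rceil$ gives $\ln n\lesssim t\kappa^2+\kappa\sqrt{\ln n}$, and so $\kappa^2\gtrsim(\ln n)/t$. In both cases $\kappa^2\gtrsim\ln n/\ln(1+x)$. Since $\kappa\ge1$, the theorem follows. □

## 3. Strongly Semismooth Functions Matching the Bound

The *multiplier norm* of a matrix $c$ is the norm of the map $A\mapsto c\circ A$ for the spectral norm. A matrix $(a_ib_j)$ has multiplier norm $\max|a_i|\max|b_j|$. For a matrix made of blocks with pairwise disjoint row sets and pairwise disjoint column sets, the multiplier norm is the largest multiplier norm of a block. If all these blocks are filled with ones, we call the matrix *simple*. A simple matrix has multiplier norm at most one.

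Suppose that rows and columns carry integer *levels* $k(i)$ and $l(j)$. The *corners* of a matrix are its submatrices on the rectangles
$$\{k(i)<\nu\le l(j)\}\quad\text{and}\quad\{l(j)\le\nu\le k(i)\},\qquad\nu\in\mathbb Z.$$
Arveson's distance formula [1] says that entries prescribed on $\{k(i)<l(j)\}$ can be completed to a matrix whose norm is the largest norm of a corner of the first kind. The same holds for $\{k(i)\ge l(j)\}$ and corners of the second kind. For real data, taking real parts gives a real completion.

**Lemma 3.1.** *Let $t_{k+1}\ge2t_k>0$ for all $k$, and let $\lambda_i/t_{k(i)}$ and $\mu_j/t_{l(j)}$ lie in $[1/4,2]$. Put $\theta_{ij}:=\mu_j/(\lambda_i+\mu_j)$, and let $\Delta$ be the indicator of $\{k(i)<l(j)\}$.*

*(a) The multiplier norm of $\theta-\Delta$ is at most $24$.*

*(b) If every corner of $M$ has norm at most $a$, then $M=\theta\circ E+(1-\theta)\circ F$ with $\|E\|,\|F\|\lesssim a$.*

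*Proof.* Consider the block with levels $(k,l)$. The formula $(\lambda_i+\mu_j)^{-1}=\int_0^\infty e^{-x\lambda_i}e^{-x\mu_j}dx$ bounds the multiplier norm of $((\lambda_i+\mu_j)^{-1})$ on this block by $4/(t_k+t_l)$. So $\theta-\Delta$ has multiplier norm at most $8\cdot2^{-|k-l|}$ there. Blocks with a given value of $k-l$ have disjoint rows and disjoint columns. Summing over $k-l$ proves (a).

Arveson's formula gives $M=\Delta\circ E_0+(1-\Delta)\circ F_0$ with $\|E_0\|,\|F_0\|\le a$. Adding $(\Delta-\theta)\circ(E_0-F_0)$ to both $E_0$ and $F_0$ proves (b). □

For a matrix $c$ indexed by levels, write $c^\sharp_{ij}:=c_{k(i)l(j)}$. If $c$ is simple, so is $c^\sharp$. The next lemma refines the dyadic splitting of a triangle used in [11].

**Lemma 3.2.** *For every $m\ge1$ there are positive integers $g,r$ with $g\sqrt r\lesssim\omega(n,mn)$, and a family $\mathcal P$ of $O(m)$ zero-one matrices indexed by $\{0,\dots,n-1\}^2$, with the following properties.*

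*(a) Each member is a sum of at most $g$ simple matrices, each supported in $\{k<l\}$ or in $\{k\ge l\}$.*

*(b) If the rows and columns of $M$ have levels in $\{0,\dots,n-1\}$, then every corner of $M$ has norm $\lesssim\sqrt r\max_{c\in\mathcal P}\|c^\sharp\circ M\|$.*

*Proof.* Let $b\ge2$ and $b^r\ge n$. Write each level with $r$ digits in base $b$, most significant first. For $1\le v\le r$ and $1\le a<b$, let $U^{v,a}$ be the indicator of the pairs $(k,l)$ whose first $v-1$ digits agree and whose $v$th digits satisfy $k_v<a\le l_v$. This matrix is simple. We claim that (b) holds if the support of each $U^{v,a}$, of each of their transposes, and of the identity is contained in the support of some member of $\mathcal P$.

Fix a level $\nu$. Let $I_v$ and $J_v$ consist of the levels below and above $\nu$, respectively, that first differ from $\nu$ in digit $v$. Put $J_{r+1}:=\{\nu\}$. The set $\{k<\nu\le l\}$ is the disjoint union of the rectangles
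$$I_v\times\bigcup_{v'\ge v}J_{v'}\qquad\text{and}\qquad\Big(\bigcup_{v'>v}I_{v'}\Big)\times J_v,\qquad1\le v\le r.$$
When nonempty, these lie in the supports of $U^{v,\nu_v}$ and $U^{v,\nu_v+1}$, respectively. Rectangles of the first type have disjoint rows, and those of the second type have disjoint columns. So the corner has norm at most $2\sqrt r\max\|c^\sharp\circ M\|$.

A corner of the second kind splits into $\{l<\nu\le k\}$, a subrectangle of $\{l<\nu+1\le k\}$, and $\{k=l=\nu\}$. The transposed argument and the identity matrix handle these three parts. This proves the claim.

If $m\ge\ln n$, take $b=\lceil1+m/\ln n\rceil$, $r=\lceil\ln n/\ln b\rceil$ and $g=1$. Let $\mathcal P$ consist of all $U^{v,a}$, their transposes and the identity. It has $O(rb)=O(m)$ members.

If $m<\ln n$, take $r=\lceil m\rceil$, $g=\lceil(\log_2n)/r\rceil$ and $b=2^g$. Let $U^v$ be the indicator of the pairs $k<l$ that first differ in digit $v$. Sorting these pairs by the first binary digit in which they differ writes $U^v$ as a sum of $g$ simple matrices. Let $\mathcal P$ consist of all $U^v$, their transposes and the identity. Here $g\sqrt r\lesssim(\ln n)/\sqrt m$.

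In both cases $g\sqrt r\lesssim\omega(n,mn)$. □

Recall that a locally Lipschitz, directionally differentiable function $F$ is strongly semismooth at $z$ if $F(z+h)-F(z)-Vh=O(\|h\|^2)$, uniformly for $V$ in the Clarke Jacobian $\partial F(z+h)$. This property is preserved by composition [7]. It holds everywhere for $|X|$ [14], and for $G$ and the ordered singular values [15].

A bounded continuous function $p:\mathbb R\to\mathbb R$ with finitely many linear pieces has the form $\alpha+\sum\alpha_\nu|x-x_\nu|$ with $\sum\alpha_\nu=0$. Therefore
$$t\,p(D/t)=\alpha tI+\sum_\nu\alpha_\nu|D-x_\nu tI|\qquad(t>0).\tag{11}$$
The right side is Lipschitz and strongly semismooth in $(t,D)$, and it vanishes at $t=0$. To multiply such functions we use
$$\Pi(t,A,B):=\frac{AB}{\max\{|t|,\|A\|,\|B\|\}},\qquad\Pi(0,0,0):=0.$$

**Lemma 3.3.** *The function $\Pi$ is strongly semismooth everywhere.*

*Proof.* Away from the origin it is a composite of strongly semismooth functions. At the origin we argue as in [15, Lemma 3.1]. Positive homogeneity makes $\Pi$ globally Lipschitz and directionally differentiable at $0$. Euler's identity $\Pi'(h)h=\Pi(h)$ passes to limits and convex combinations. Hence $Vh=\Pi(h)$ for all $V\in\partial\Pi(h)$. □

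Away from strictly complementary pairs, a scalar substitute for $d$ will suffice.

**Lemma 3.4.** *There is a strongly semismooth function $\varepsilon:\mathcal S^n\times\mathcal S^n\to[0,\infty)$ that vanishes on $\mathcal C$, has Lipschitz constant $\lesssim1$, and satisfies $d\lesssim\varepsilon$.*

*Proof.* Let
$$f(x):=\tfrac12\Big(\sqrt{1+(x+1)^2}-\sqrt{1+(x-1)^2}\Big).$$
Then $f(x)$ has the sign of $x$, we have $|x|/(|x|+2)\le|f(x)|\le1$, and $xf'(x)$ is bounded. Since $f',f''\in L^2$, the Fourier transform of $f'$ is integrable. Fourier inversion and the bound $\|e^{i\xi X}-e^{i\xi X'}\|\le|\xi|\|X-X'\|$ then give $\|f(X)-f(X')\|\lesssim\|X-X'\|$. Consequently
$$F_t(X,Y):=t\,f(X/t)f(Y/t),\qquad F_0:=0,$$
has Lipschitz constant $\lesssim1$ in $(t,X,Y)$ for $t\ge0$. It is the restriction of a strongly semismooth function, because $F_t=\Pi(t,tf(X/t),tf(Y/t))$ and
$$2tf(X/t)=G([X+tI\ \ \ tI])-G([X-tI\ \ \ tI]).$$

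Let $\varepsilon(X,Y)$ be the maximum of $\lambda_{\max}(-X-Y)$ and the $2n$ numbers $\|F_t(X,Y)\|$, where $t$ runs over the singular values of $X$ and of $Y$. All the assertions except $d\lesssim\varepsilon$ are now clear.

Let $x_i,y_j$ be the nonzero eigenvalues of $X,Y$, with orthonormal eigenvectors $u_i,v_j$. We use Lemma 3.1 with $\lambda_i=|x_i|$, $\mu_j=|y_j|$, $t_k=2^k$, and the levels $\lceil\log_2\lambda_i\rceil$ and $\lceil\log_2\mu_j\rceil$. Put
$$M_{ij}:=\frac{x_iy_j\,u_i^Tv_j}{\lambda_i+\mu_j}.$$
On a corner of the first kind, let $t$ be the least $\mu_j$ that occurs. Then $\lambda_i\le t\le\mu_j$, and
$$M_{ij}=\theta_{ij}\cdot\frac{x_i}{tf(x_i/t)}\cdot\frac1{|f(y_j/t)|}\cdot u_i^TF_tv_j.$$
The two middle factors are bounded by $3$, and $\theta$ has multiplier norm at most $25$ on this corner. So the corner has norm $\lesssim\varepsilon$. On a corner of the second kind, let $t$ be the least $\lambda_i$ that occurs. Then $\mu_j\le2t$, and the symmetric argument applies with $1-\theta$.

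Apply Lemma 3.1(b), absorb the signs of $x_i,y_j$, and return to the standard basis. This gives
$$XY=EY+XF,\qquad\|E\|,\|F\|\lesssim\varepsilon,$$
and hence $(X-E)(Y-F)=EF$.

Take any $a>\max\{\|E\|,\|F\|\}$. Let $P$ be the spectral projector of $(X-E)^T(X-E)$ for the eigenvalues above $a^2$, and put $P^\perp:=I-P$. Then $\|(X-E)P^\perp\|\le a$ and $a\|P(Y-F)\|\le\|EF\|\le a^2$. Thus $\|XP^\perp\|,\|PY\|\le2a$. Since $X+Y\succeq-\varepsilon I$, the pair
$$\big(PXP+(\varepsilon+2a)P,\ \ P^\perp YP^\perp+(\varepsilon+2a)P^\perp\big)$$
belongs to $\mathcal C$. Its distance from $(X,Y)$ is at most $\varepsilon+6a$. Now let $a$ decrease to $\max\{\|E\|,\|F\|\}$. □

For the rest of the section, let $z=(X,Y)$, $D:=X-Y$ and $M:=\Phi_{\min}(z)$. Since $(X-M,Y-M)\in\mathcal C$,
$$d(z)\le\|\Phi_{\min}(z)\|.\tag{12}$$
Let $s_0\le\dots\le s_{n-1}$ be the singular values of $D$, and define
$$\sigma:=t_0:=s_0,\qquad t_k:=\max\{s_k,2t_{k-1}\}\quad(1\le k<n).$$
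These functions of $z$ are Lipschitz and strongly semismooth.

Suppose that $\sigma>0$. Give $s_j$ as its level the least $k$ with $t_k\ge s_j$. Then $k\le j$, and either $t_k=s_k=s_j$ or $t_k=2t_{k-1}<2s_j$. Hence $s_j\in(t_k/2,t_k]$.

Work in an eigenbasis of $D$, with positive eigenvalues $\lambda_i$ and negative eigenvalues $-\mu_j$, and partition matrices accordingly. With $\theta$ as in Lemma 3.1, the derivative $J_D:=\Phi_{\min}'(z)$ sends $(H,K)$ to the symmetric matrix with blocks
$$K_{++},\qquad H_{--},\qquad\theta\circ H_{+-}+(1-\theta)\circ K_{+-}.\tag{13}$$

The set $\{\sigma>0\}$ is dense, and a segment with endpoints in it meets $\{\det D=0\}$ only finitely often. So, for a locally Lipschitz and directionally differentiable function, a bound on the directional derivatives on $\{\sigma>0\}$ is a global Lipschitz bound.

**Proposition 3.5.** *The admissible functions $\Phi_{\min}$ and $\Phi_{\rm FB}$ satisfy $\operatorname{cond}\lesssim\ln n$.*

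*Proof.* With $n$ levels, $\Delta$ is a sum of $\lceil\log_2n\rceil$ simple matrices. So (13) and Lemma 3.1(a) give the known bound $L(\Phi_{\min})\lesssim\ln n$, and with it the same bound for $|X|$. By [15, Proposition 2.1], $L(\Phi_{\rm FB})\lesssim\ln n$ as well. By (12), $\kappa(\Phi_{\min})\le1$.

Put $F:=\Phi_{\rm FB}(z)$ and $W:=X+Y-2F$. Expanding gives $W^2=D^2+2F^2$. By monotonicity of the square root, $|D|\preceq|W|\preceq|D|+\sqrt2\|F\|I$. Also $W=\sqrt{X^2+Y^2}-F\succeq-\|F\|I$. The identity
$$2M=2F+(W-|W|)+(|W|-|D|)$$
now gives $\|M\|\le3\|F\|$. Hence $\kappa(\Phi_{\rm FB})\le3$. □

To do better, we cut $M$ into spectral pieces and place them in separate diagonal blocks.

**Theorem 3.6.** *For $N\ge n\ge2$, there is an admissible function $\Phi$ of order $N$ that is strongly semismooth everywhere and satisfies $\operatorname{cond}(\Phi)\lesssim\omega(n,N)$.*

*Proof.* For each $m\ge1$ we construct such a function of order at most $C_0mn$ with $\operatorname{cond}(\Phi)\lesssim\omega(n,mn)$, where $C_0$ is absolute. This suffices. If $N\ge C_0n$, take $m=N/(C_0n)$ and pad with zeros, noting that $\omega(n,N/C_0)\lesssim\omega(n,N)$. If $N<C_0n$, pad $\Phi_{\min}$ with zeros and use Proposition 3.5.

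*The linear part.* Take $\mathcal P,g,r$ from Lemma 3.2. Split each member of $\mathcal P$ into four matrices according to the parities of $k$ and $l$. The resulting family $\mathcal P'$ still has property (a).

Let $p$ be continuous, zero outside $[1/4,2]$, equal to $1$ on $[1/2,1]$, and linear on the two remaining intervals. Let $q(x):=\min\{1,\max\{x,0\}\}$. For $\sigma>0$ and $W\in\mathcal S^n$, let $B_D(W)$ be the block diagonal matrix with blocks
$$q(D/\sigma)Wq(D/\sigma),\qquad q(-D/\sigma)Wq(-D/\sigma),\qquad Z_c+Z_c^T\quad(c\in\mathcal P'),$$
where
$$Z_c:=\sum_{k,l}c_{kl}\,p(D/t_k)\,W\,p(-D/t_l).$$
These blocks have norms $\|W_{++}\|$, $\|W_{--}\|$ and $\|\tilde c\circ W_{+-}\|$, with
$$\tilde c_{ij}=\sum_{e,e'\in\{-1,0,1\}}p(\lambda_i/t_{k(i)+e})\,p(\mu_j/t_{l(j)+e'})\,c_{k(i)+e,\,l(j)+e'}.\tag{14}$$
Terms with an index out of range are omitted.

Fix $e,e'$. On the rows and columns where the factors $p$ in (14) are nonzero, the shifted levels satisfy the hypothesis of Lemma 3.1. For these levels, each of $c^\sharp$, $c^\sharp\circ\Delta$ and $c^\sharp\circ(1-\Delta)$ is a sum of at most $g$ simple matrices. By Lemma 3.1(a), both $\tilde c\circ\theta$ and $\tilde c\circ(1-\theta)$ have multiplier norm $\lesssim g$. With (13), this gives
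$$\|B_D(J_Dh)\|\lesssim g\|h\|.\tag{15}$$

Now let $c\in\mathcal P$, and let $c'$ be one of its four parts. On the rows and columns whose levels have the parities that define $c'$, only the term $e=e'=0$ of (14) survives, and $\tilde c'=c^\sharp$ there. Hence $\|c^\sharp\circ W_{+-}\|\le4\|B_D(W)\|$. By Lemmas 3.2(b) and 3.1(b) and by (13), for every $W$ there is a pair $h$ such that
$$J_Dh=W,\qquad\|h\|\lesssim\sqrt r\,\|B_D(W)\|.\tag{16}$$

Below, $C_*$ denotes constants that depend only on $n$ and $m$. By (11) and $t_k\ge\sigma$, the operator $B_D$ has norm at most $C_*$, and its directional derivative along a pair $h$ has norm at most $C_*\|h\|/\sigma$.

*The function.* Let $\eta,\delta\in(0,1)$ be parameters, to be chosen in this order. Take an integer $K\ge2/\eta$, and put $\eta_0:=2^{-K}\eta$. Let $\chi$ interpolate linearly between the values $\chi(2^{-j}\eta)=j/K$, $0\le j\le K$, with $\chi=1$ below $\eta_0$ and $\chi=0$ above $\eta$. Its one-sided derivatives satisfy $|x\chi'(x)|\le\eta$. Define
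$$\Psi(z):=\begin{cases}\chi(\|M\|/\sigma)\,B_D(M),&\sigma>0,\\0,&\sigma=0,\end{cases}\qquad\Phi(z):=\operatorname{diag}\big(\Psi(z),\ (\varepsilon(z)-\delta\sigma)_+\big).$$
The order of $\Phi$ is $O(mn)$, and $\Phi$ vanishes on $\mathcal C$. Near a strictly complementary pair, $\Phi=\operatorname{diag}(B_D(M),0)$. At that pair $B_D$ is continuous, while $M$ is differentiable and zero. Hence $\Phi$ is differentiable there.

*Strong semismoothness.* By the scalar case of (11), the function $a:=\sigma\chi(\|M\|/\sigma)$, set to zero when $\sigma=0$, is strongly semismooth. So is $W:=\Pi(\sigma,aI,M)$. This matrix equals $\chi(\|M\|/\sigma)M$ for $\sigma>0$, and it always satisfies $\|W\|\le\sigma$. Therefore
$$p(D/t_k)\,W\,p(-D/t_l)=\Pi\big(t_l,\ \Pi(t_k,\,t_kp(D/t_k),\,W),\ t_lp(-D/t_l)\big),$$
and the right side is zero when $\sigma=0$. The blocks involving $q$ have the same form. By (11) and Lemmas 3.3 and 3.4, $\Phi$ is strongly semismooth everywhere.

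*The Lipschitz constant.* Let $\sigma>0$ and $x:=\|M\|/\sigma$. If $x>\eta$, then $\Psi$ vanishes near $z$. If $x\le\eta$, the product rule writes $\Psi'(z;h)$ as $\chi(x)B_D(J_Dh)$ plus two further terms.

The term from differentiating $B_D$ has norm at most $C_*\|M\|\|h\|/\sigma\le C_*\eta\|h\|$. Since $\sigma|x'(z;h)|\le C_*\|h\|$, the term from differentiating $\chi$ has norm at most $C_*|x\chi'(x)|\|h\|\le C_*\eta\|h\|$. For small $\eta$, (15) thus gives $\|\Psi'(z;h)\|\lesssim g\|h\|$.

The last block of $\Phi$ has Lipschitz constant $\lesssim1$. Hence $L(\Phi)\lesssim g$.

*The error bound.* Suppose first that $\sigma>0$ and $\|M\|\le\eta_0\sigma$, so that $\Psi(z)=B_D(M)$. By (16), there is $h$ with $J_Dh=M$ and $\|h\|\lesssim\sqrt r\,\|\Psi(z)\|$. In particular, $\|h\|\le C_*\eta\sigma$.

On the ball of radius $\sigma/4$ about $z$, the eigenvalues of $X-Y$ have modulus at least $\sigma/2$. The second divided differences of the scalar function $x_+$ at such points are $O(1/\sigma)$. So $\Phi_{\min}$ is smooth on this ball, with second derivative bounded by $C_*/\sigma$. For small $\eta$, Taylor's formula gives
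$$\|\Phi_{\min}(z-h)\|\le C_*\|h\|^2/\sigma\le\|h\|.$$
By (12),
$$d(z)\le\|h\|+d(z-h)\le2\|h\|\lesssim\sqrt r\,\|\Phi(z)\|.$$
Fix $\eta$ small enough for this estimate and for the Lipschitz bound.

In the remaining case, $\eta_0\sigma\le\|M\|\le C_*d(z)\le C_*\varepsilon(z)$. Choose $\delta$, depending only on $n$ and $m$, so that this forces $\delta\sigma\le\varepsilon(z)/2$. Then $\|\Phi(z)\|\ge\varepsilon(z)/2\gtrsim d(z)$.

Thus the zero set of $\Phi$ is exactly $\mathcal C$, and $\operatorname{cond}(\Phi)\lesssim g\sqrt r\lesssim\omega(n,mn)$. □

Theorems 2.5 and 3.6 and formula (1) have two immediate consequences. In both, $N_n\ge n$ is a given sequence of orders.

**Corollary 3.7.** *There are admissible functions $\Phi_n$ of order $N_n$ with $\operatorname{cond}(\Phi_n)/\operatorname{cond}(\Phi_{\rm FB})\to0$ if and only if $N_n/n\to\infty$. They can then be chosen strongly semismooth everywhere.*

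**Corollary 3.8.** *There are admissible functions $\Phi_n$ of order $N_n$ with $\sup_n\operatorname{cond}(\Phi_n)<\infty$ if and only if $\liminf_{n\to\infty}\ln N_n/\ln n>1$. They can then be chosen strongly semismooth everywhere.*
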